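\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Estimating the extreme value index from independent heavy-tailed\\ block maxima with arbitrary bounded trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-stationary block maxima are usually analysed by fitting a generalised extreme value (GEV) distribution whose shape is constant and whose location and scale follow a regression model. This paper determines what it costs to do without that model when the tail is heavy. We observe $k$ independent GEV maxima with common shape $\gamma\in[\gamma_1,\gamma_2]$, where $0<\gamma_1<\gamma_2$. Each has its own unknown location and scale, in a compact set with non-empty interior. We prove that the minimax mean squared error for $\gamma$ is
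\[
k^{-1}\exp\bigl\{(1+o(1))\sqrt{2\log k/\gamma_1}\bigr\},
\]
whatever the size of that set. The bound is attained by a reduced-bias hybrid-Hill estimator which uses a vanishing top fraction of the maxima and needs no tuning. The estimator keeps this accuracy for generalised Pareto data, and for blocks of bounded length with bounded trends inside each block. The excess over the parametric rate has an arithmetic origin. It is already needed to test a single value of $\gamma$, for almost every value, whereas a rational value can be tested at the parametric rate up to a power of $\log k$.
\end{abstract}

%=====================================================
\section{Introduction}

Statistical inference on extremes proceeds either from block maxima (BM) or from peaks over a threshold (POT). For identically distributed data both methods are well understood; see \citet{FdH15}, \citet{DF19} and the comparison by \citet{BZ21}. Recently \citet{NX25} joined the two by applying the estimator of \citet{Hill75} to the larger block maxima only. They argue that this hybrid-Hill (H2) estimator frees the BM method from the choice of a block size, and that it should carry over to non-stationary data. For such data the usual practice is to fit a GEV distribution with constant shape, together with a regression model for location and scale \citep[Chapter~6]{Coles01}. Their argument raises the question that we answer here for heavy tails. Suppose that the regression model is dropped, so that every block has its own location and scale, subject only to bounds. How accurately can the shape be estimated, and do the larger maxima suffice?

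There are now $2k$ nuisance parameters for $k$ observations. Hill's estimator is known to tolerate heterogeneous data \citep{EdHZ16,EH23}, but its rate is limited by bias. A shift in location contributes the second order parameter $-\gamma$, and taking maxima contributes $-1$. Even for identically distributed GEV maxima, the best rate of the H2 estimator is therefore in general $k^{-\beta/(1+2\beta)}$, with $\beta=\min(\gamma,1)$. Location-invariant and reduced-bias estimators \citep{FA01,FH99,BDGM99} remove a fixed number of bias terms. When the lower endpoint is known and only the scale varies, the problem becomes the Weibull mixture model of \citet{HS84}. In that model \citet{Honore90} estimated the shape from extreme order statistics, and \citet{Ish96a,Ish96b} showed that the rate $k^{-1/2}$ is unattainable and obtained polynomial rates under moment conditions on the mixing law. We know of no earlier minimax result for single maxima whose location and scale both vary within bounds.

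Let $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$, $1+\gamma x>0$, and suppose that $M_1,\dots,M_k$ are independent with
\begin{equation}\label{eq:model}
P(M_i\le x)=G_\gamma\Bigl(\frac{x-\mu_i}{\sigma_i}\Bigr),\qquad (\mu_i,\sigma_i)\in K,\quad i=1,\dots,k .
\end{equation}
Here $K\subset\mathbb R\times(0,\infty)$ is compact with non-empty interior, and $\gamma\in\Gamma=[\gamma_1,\gamma_2]$ with $0<\gamma_1<\gamma_2$. No smoothness or other structure is imposed on the sequence $(\mu_i,\sigma_i)$. Our main result, Theorem~\ref{Thm:Minimax}, is that
\begin{equation}\label{eq:main}
\inf_{\hat\gamma}\ \sup_{\gamma,\,(\mu_i,\sigma_i)}E(\hat\gamma-\gamma)^2=\frac1k\exp\Bigl\{(1+o(1))\sqrt{\frac{2\log k}{\gamma_1}}\Bigr\},\qquad k\to\infty .
\end{equation}
The price of leaving the trend unmodelled is thus smaller than every power of $k$ and larger than every power of $\log k$. The constant in the exponent does not depend on $K$, and it is attained from the larger maxima alone.

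The form of \eqref{eq:main} comes from the way in which the two trends interact. With $\alpha=1/\gamma$, the tail of $M_i$ is a series in the powers $x^{-j\alpha-l}$, $j\ge1$, $l\ge0$, and the trends make its coefficients unknown. The number of exponents below $s$ grows like $\gamma s^2/2$. Each exponent can be removed from the bias at some cost in variance, and the best compromise solves an equilibrium problem in potential theory. For the lower bound we must also show that the body of the distribution, where the series is of no use, carries no further information.

Several tools are borrowed. Kernel versions of Hill's estimator go back to \citet{CDM85}. The use of Blaschke products for systems of powers is classical in M\"untz approximation \citep[Chapter~4]{BE95}, and root-exponential rates are familiar from \citet{Newman64}. Equilibrium measures constrained by the density of the available nodes were introduced by \citet{Rakh96} and developed by \citet{DS97}. Building least favourable priors by duality with polynomial approximation follows \citet{LNS99}.

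\subsection{Structure of the paper}

Throughout, $M_1,\dots,M_k$ are independent with distribution functions $F_1,\dots,F_k$, which may depend on $k$. We write $\Fb=k^{-1}\sum_i(1-F_i)$ for their average tail, and we always have $\gamma\in\Gamma$ and $\alpha=1/\gamma$. We use three conditions, each weaker than the one before.

\medskip\noindent\emph{Condition A.} The model \eqref{eq:model} holds.

\medskip\noindent\emph{Condition B.} For a constant $C_0\geq1$ and all $x>C_0$,
\begin{equation}\label{eq:B}
\Fb(x)=\sum_{j\ge1}\sum_{l\ge0}c_{jl}\,x^{-j\alpha-l},\qquad c_{10}\ge 1/C_0,\quad |c_{jl}|\le C_0^{\,j\alpha+l}.
\end{equation}

\noindent\emph{Condition $B_\rho$}, where $\rho<0$. For a constant $C_0\geq1$ and all $x>C_0$,
\[
\Bigl|\Fb(x)-\sum_{\substack{j\ge1,\ l\ge0\\ j\alpha+l<\alpha(1-\rho)}}c_{jl}\,x^{-j\alpha-l}\Bigr|\le C_0\,x^{-\alpha(1-\rho)},\qquad c_{10}\ge1/C_0,\quad |c_{jl}|\le C_0 .
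\]

\textbf{Section~\ref{Sec:Pilot}} provides a starting value. \textbf{Section~\ref{Sec:H2}} constructs the estimator and bounds its risk under Condition~B. \textbf{Section~\ref{Sec:Opt}} gives the matching lower bound under Condition~A and shows that rational values of $\gamma$ are exceptional. \textbf{Section~\ref{Sec:Second}} treats Condition~$B_\rho$. The two analytic lemmas behind the bounds are proved in \textbf{Section~\ref{Sec:Proofs}}. All the results are asymptotic bounds on risks or error probabilities. We do not treat limit laws, dependence between blocks, or $\gamma\le0$.

\subsection{Notation}

We put $L=\log k$, and all statements are for sufficiently large $k$. The letters $c$ and $C$ denote positive constants which may change from line to line. In the upper bounds, these constants and all $O$ and $o$ terms are uniform over the distributions allowed by the condition in force, for fixed $\Gamma$, $C_0$ and $\rho$. The order statistics of the maxima are $M_{1:k}\le\dots\le M_{k:k}$. We write $x_+=\max(x,0)$, and $\|\nu\|$ for the total variation norm of a signed measure.

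\subsection{Independent, not identically distributed random variables}

Conditions B and $B_\rho$ survive the operations by which non-stationary maxima are formed. We say that a single distribution function $F$ satisfies one of them if $1-F$ does so in place of $\Fb$.

\begin{prop}\label{Prop:Closure}
Let $m\geq1$ be fixed and let
\[
F_i(x)=\prod_{s=1}^{m}F_{is}\Bigl(\frac{x-\mu_{is}}{\sigma_{is}}\Bigr)^{\theta_{is}},
\]
with $(\mu_{is},\sigma_{is},\theta_{is})$ in a fixed compact subset of $\mathbb R\times(0,\infty)^2$. If all the $F_{is}$ satisfy Condition~B with the same $\gamma$ and $C_0$, then so does $\Fb$, with a larger constant that does not depend on $k$. The same is true of Condition~$B_\rho$. The GEV, generalised Pareto and Student distributions with index $\gamma\in\Gamma$ satisfy Condition~B. In particular, Condition~A implies Condition~B.
\end{prop}

The proof is in Appendix~\ref{App:B}. The parameters $\mu_{is}$ and $\sigma_{is}$ allow for seasonal cycles within a block, and the exponents $\theta_{is}$ allow for unknown effective block sizes. The case $m=1$ includes the POT setting.

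%=====================================================
\section{A cursory estimator}\label{Sec:Pilot}

As a starting value we take the cursory estimator of \citet{NX25},
\[
\tilde\gamma=\frac{\log M_{k-n:k}-\log M_{k-2n:k}}{\log2},\qquad n=\lceil\sqrt k\,\rceil .
\]

\begin{lem}\label{Lem:Pilot}
Under Condition~B or $B_\rho$, we have $|1/\tilde\gamma-\alpha|\le L^{-2}/2$ with probability at least $1-k^{-2}$.
\end{lem}

\begin{proof}
Both conditions give $\Fb(x)=c_{10}x^{-\alpha}(1+O(x^{-c}))$. For $n'\in\{n,2n\}$ put $x_\pm=(c_{10}k/n')^\gamma\exp(\pm L^{-3})$. The number of maxima above $x_\pm$ is a sum of independent indicators with mean $n'\{1\mp\alpha L^{-3}(1+o(1))\}$. By Bernstein's inequality, $x_-\le M_{k-n':k}\le x_+$ outside an event of probability at most $2\exp(-c\sqrt k\,L^{-6})$. When these bounds hold for both values of $n'$, we have $|\tilde\gamma-\gamma|\le CL^{-3}$.
\end{proof}

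%=====================================================
\section{A reduced-bias hybrid-Hill estimator based on the larger BM}\label{Sec:H2}

\subsection{Construction}

Choose a threshold $e^Y$ and, for each trial value $a$ of $\alpha$, a finite multiset $\Omega_a\subset(a,\infty)$. Define
\[
\Pi_a(z)=\prod_{\omega\in\Omega_a}\frac{\omega-z}{\omega+z-a}.
\]
Each factor has modulus one on the line $\re z=a/2$ and modulus at most one to its right. Each factor is also the Laplace transform of the measure
\begin{equation}\label{eq:factor}
-\delta_0(dy)+(2\omega-a)e^{-(\omega-a)y}\,dy\qquad\text{on }[0,\infty).
\end{equation}
Let $w_a(y)$ be the mass given to $[0,y]$ by the convolution of these measures, so that $w_a$ has Laplace transform $\Pi_a(z)/z$. Put
\[
N_0(a)=\frac1k\sum_{i:\,M_i>e^Y}w_a(\log M_i-Y),\qquad
N_1(a)=\frac1k\sum_{i:\,M_i>e^Y}\int_0^{\log M_i-Y}w_a(y)\,dy,
\]
and $H(a)=N_1(a)/N_0(a)$. If $\Omega_a$ is empty, then $w_a=1$ and $H(a)$ is the H2 estimator at the threshold $e^Y$. In general, Condition~B and integration by parts give, for $e^Y>C_0$,
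\begin{equation}\label{eq:means}
EN_0(a)=\sum_{j,l}c_{jl}\,e^{-\lambda Y}\,\Pi_a(\lambda),\qquad
EN_1(a)=\sum_{j,l}c_{jl}\,e^{-\lambda Y}\,\frac{\Pi_a(\lambda)}{\lambda},\qquad\lambda=j\alpha+l .
\end{equation}
The leading terms are $m_a$ and $\gamma m_a$, where
\[
m_a=c_{10}\,e^{-\alpha Y}\,\Pi_a(\alpha).
\]
A point of $\Omega_a$ placed at another exponent $\lambda$ removes the corresponding bias term.

Since the exponents depend on $\alpha$, we look for a self-consistent trial value. Let $\hat a$ be the smallest minimiser of $|H(a)-1/a|$ among the positive multiples $a$ of $1/k$ with $|a-1/\tilde\gamma|\le L^{-2}$, and set
\begin{equation}\label{eq:est}
\hat\gamma=\min(1/\hat a,\,L).
\end{equation}
The criterion is taken to be infinite when $N_0(a)=0$, and $\hat\gamma=1$ if the recipe is otherwise undefined.

\begin{lem}\label{Lem:Reduction}
Assume Condition~B or $B_\rho$. Suppose that there are numbers $\varepsilon_k\to0$ and a random variable $\xi\ge0$ such that, outside an event of probability $O(k^{-2})$,
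\begin{equation}\label{eq:reduction}
\Bigl|\frac{N_0(a)}{m_a}-1\Bigr|+\Bigl|\frac{N_1(a)}{m_a}-\gamma\Bigr|\le\varepsilon_k|a-\alpha|+\xi\qquad\text{whenever }|a-\alpha|\le2L^{-2}.
\end{equation}
Then $E(\hat\gamma-\gamma)^2\le C\,E\xi^2+CL^2k^{-2}$.
\end{lem}

\begin{proof}
This exceptional event and that of Lemma~\ref{Lem:Pilot} contribute $O(L^2k^{-2})$. Outside them, every candidate $a$ is within $2L^{-2}$ of $\alpha$, and some candidate $a^*$ is within $1/k$. If $\xi>1/4$, then $|\hat\gamma-\gamma|\le C\xi$ trivially. Otherwise $|H(a)-\gamma|\le C(\varepsilon_k|a-\alpha|+\xi)$ for every candidate, and so
\[
|1/\hat a-\gamma|\le|H(a^*)-1/a^*|+|H(\hat a)-\gamma|\le C\bigl(k^{-1}+\xi+\varepsilon_k|1/\hat a-\gamma|\bigr).
\]
Hence $|\hat\gamma-\gamma|\le C(k^{-1}+\xi)$.
\end{proof}

\subsection{Mean squared error}

The points of $\Omega_a$ will follow the profile
\[
\kappa(s)=s-\sqrt{(s^2-1)_+}\,,\qquad s>0 .
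\]
On $(0,1]$ it is proportional to the density of the exponents $j\alpha+l$. Note that $\kappa(s)\le\min(s,1/s)$ and that $\kappa(s)/s$ is non-increasing. The next lemma, proved in Section~\ref{Sec:Proofs}, serves both the upper and the lower bound.

\begin{lem}\label{Lem:Potential}
\emph{(i)} We have $\int_0^\infty\kappa(s)s^{-1}ds=\pi/2$ and, for $x>0$,
\[
\int_0^\infty\log\Bigl|\frac{s+x}{s-x}\Bigr|\,\kappa(s)\,ds\le\frac{\pi^2}{4},\qquad\text{with equality for }x\ge1 .
\]
\emph{(ii)} Let $J\to\infty$, let $1\le R\le J^2$, and let $a$ stay in a compact subset of $(0,\infty)$. Let $\Omega\subset[c,RJ]$ be a multiset such that
\begin{equation}\label{eq:count}
\Bigl|\#\{\omega\in\Omega:\omega\le s\}-\frac{J^2}{a}\int_0^{s/J}\kappa(u)\,du\Bigr|\le C\min(s,J),\qquad0\le s\le RJ .
\end{equation}
Then, uniformly in $0\le\lambda\le RJ$,
\begin{align}
\sum_{\omega>\lambda}\frac1\omega&=\frac Ja\int_{\lambda/J}^R\frac{\kappa(s)}s\,ds+O(\log J),\label{eq:recip}\\
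\sum_{|\omega-\lambda|>1}\log\Bigl|\frac{\omega+\lambda}{\omega-\lambda}\Bigr|&=\frac{J^2}a\int_0^R\log\Bigl|\frac{s+\lambda/J}{s-\lambda/J}\Bigr|\,\kappa(s)\,ds+O(J\log J).\label{eq:pot}
\end{align}
\end{lem}

We now specify the estimator. Put
\begin{equation}\label{eq:choice}
Y=(\log L)^2,\qquad J=\frac{\sqrt{2aL}}{\pi},
\end{equation}
and let $\Omega_a$ consist of the following points, counted with multiplicity:
\begin{itemize}
\item[(a)] the numbers $ja+l\le J+1$ with $j\ge1$, $l\ge0$ and $(j,l)\ne(1,0)$;
\item[(b)] the numbers $Js_n\le J^3$, $n\ge1$, where $s_n$ solves $a^{-1}J^2\int_1^{s_n}\kappa(s)\,ds=n$.
\end{itemize}
None of these choices involves $\Gamma$, $K$ or $C_0$. Since
\begin{equation}\label{eq:lattice}
\#\{(j,l):j\ge1,\ l\ge0,\ ja+l\le s\}=\frac{s^2}{2a}+O(s),
\end{equation}
the multiset $\Omega_a$ satisfies \eqref{eq:count} with $R=J^2$.

\begin{thm}\label{Thm:Upper}
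For independent maxima satisfying Condition~B with $\gamma\in\Gamma$, the estimator \eqref{eq:est} with these choices satisfies
\[
E(\hat\gamma-\gamma)^2\le\frac1k\exp\Bigl\{\sqrt{\frac{2\log k}{\gamma}}+C(\log\log k)^2\Bigr\}
\]
for all large $k$, where $C$ depends only on $\Gamma$ and $C_0$.
\end{thm}

\begin{proof}
We verify \eqref{eq:reduction}. Let $|a-\alpha|\le2L^{-2}$.

\emph{The leading term.} Every $\omega\in\Omega_a$ is at least $a+\min(a,1)$. By Lemma~\ref{Lem:Potential}, $\sum1/\omega=\pi J/(2a)+O(\log L)$, and \eqref{eq:count} gives $\sum1/\omega^2=O(\log L)$. Therefore
\begin{equation}\label{eq:lead}
\log\Pi_a(\alpha)=-(2\alpha-a)\sum\frac1\omega+O(\log L),\qquad m_a=\exp\bigl\{-\sqrt{\alpha L/2}+O(Y)\bigr\}.
\end{equation}

\emph{The bias.} We split the other terms of \eqref{eq:means} into three groups, according to the size of $\lambda=j\alpha+l$.

If $\lambda\le J$, then $ja+l\in\Omega_a$, and its factor in $\Pi_a(\lambda)$ has modulus at most $j|a-\alpha|/\lambda\le C|a-\alpha|$. A factor with $\omega>\lambda+1$ is at most $\exp\{-(2\lambda-a)/\omega\}$. By \eqref{eq:recip} and $\kappa(s)\le s$,
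\[
|\Pi_a(\lambda)|\le C|a-\alpha|\exp\Bigl\{-\frac{2\lambda-a}{a}\Bigl(\frac{\pi J}2-\lambda-O(\log J)\Bigr)\Bigr\}.
\]
Here $\lambda\ge\alpha+\min(\alpha,1)$. Considering $\lambda\le\sqrt J$ and $\sqrt J<\lambda\le J$ separately, we see that the right-hand side is at most $|a-\alpha|e^{-cJ}\Pi_a(\alpha)$. These terms add up to $o(1)|a-\alpha|m_a$.

If $J<\lambda\le J^2$, we discard the factors with $|\omega-\lambda|\le1$ and use $\omega+\lambda\le(\omega+\lambda-a)(1+a/\omega)$ in the others. The part of the integral in Lemma~\ref{Lem:Potential}(i) over $s>J^2$ is $O(1/J)$ when $x\le J$. So \eqref{eq:pot} yields
\[
|\Pi_a(\lambda)|\le\exp\Bigl\{-\frac{\pi^2J^2}{4a}+O(J\log J)\Bigr\}=k^{-1/2}e^{O(J\log J)} .
\]
Now $\sum_{\lambda>J}|c_{jl}|e^{-\lambda Y}\le e^{-JY/2}$ and $Y/\log J\to\infty$, so these terms add up to at most $k^{-1/2}$.

If $\lambda>J^2$, we use $|\Pi_a(\lambda)|\le1$. These terms add up to at most $e^{-J^2Y/2}\le k^{-1/2}$.

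\emph{The random error.} Put
\[
\Delta(y)=\frac1k\#\{i:M_i>e^y\}-\Fb(e^y),\qquad Z^2=\Delta(Y)^2+\int_Y^{L^2}\Delta(y)^2e^{\alpha y}\,dy .
\]
By independence, $E\Delta(y)^2\le Ce^{-\alpha y}/k$ for $y\geq Y$, and so $EZ^2\le CL^2/k$. Moreover,
\begin{equation}\label{eq:linear}
\begin{split}
N_0(a)-EN_0(a)&=w_a(0)\Delta(Y)+\int_0^\infty w_a'(y)\Delta(Y+y)\,dy,\\
N_1(a)-EN_1(a)&=\int_0^\infty w_a(y)\Delta(Y+y)\,dy,
\end{split}
\end{equation}
where $w_a(0)=\Pi_a(\infty)=\pm1$. On the line $z=a/2+iv$ we have $|\Pi_a(z)|=1$ and $|\Pi_a(z)-\Pi_a(\infty)|\le2\min(1,\sum\omega/|v|)$. By Plancherel's theorem,
\[
\int_0^\infty\bigl(w_a(y)^2+w_a'(y)^2\bigr)e^{-ay}\,dy\le C\Bigl(1+\sum\omega\Bigr)\le L^C .
\]
Outside an event of probability $O(k^{-2})$, no $M_i$ exceeds $\exp(L^2)$. Then $\int_Y^\infty\Delta(y)^2e^{ay}dy\le CZ^2+k^{-1}$, because $|a-\alpha|\le2L^{-2}$. The Cauchy--Schwarz inequality now gives, for all such $a$ simultaneously,
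\begin{equation}\label{eq:noise}
|N_0(a)-EN_0(a)|+|N_1(a)-EN_1(a)|\le L^C(Z+k^{-1/2}).
\end{equation}

In view of \eqref{eq:lead}, inequality \eqref{eq:reduction} holds with $\xi=(Z+k^{-1/2})\exp\{\sqrt{\alpha L/2}+CY\}$. Lemma~\ref{Lem:Reduction} completes the proof.
\end{proof}

%=====================================================
\section{Optimality and the effective top fraction}\label{Sec:Opt}

Theorem~\ref{Thm:Upper} uses only the expansion of the tail. We now show that the constant in its exponent cannot be improved, even if the maxima are known to be exactly GEV and all of them are used.

Call $\gamma>0$ \emph{non-resonant} if $\alpha=1/\gamma$ is irrational and $\log\operatorname{dist}(j\alpha,\mathbb Z)=o(j)$ as $j\to\infty$. Almost every $\gamma$ is non-resonant, by the Borel--Cantelli lemma. So is every irrational algebraic number, by Liouville's inequality.

\begin{thm}\label{Thm:Lower}
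Let $\gamma>0$ be non-resonant, let $0<\varepsilon<1$, and suppose that
\[
|\gamma_k'-\gamma|\le k^{-1/2}\exp\Bigl\{(1-\varepsilon)\sqrt{\frac{\log k}{2\gamma}}\Bigr\}.
\]
Consider the model \eqref{eq:model} with $K$ a closed disc of fixed centre and radius $h_k\le1$, where $\log(1/h_k)=o(\sqrt{\log k})$. For any sequence of tests of the shape $\gamma$ against the shape $\gamma_k'$, the two maximal error probabilities add up to at least $1-o(1)$.
\end{thm}

\begin{thm}\label{Thm:Minimax}
Let $0<\gamma_1<\gamma_2$, and let $K\subset\mathbb R\times(0,\infty)$ be compact with non-empty interior. Then the minimax risk under Condition~A satisfies \eqref{eq:main}. So does the minimax risk under Condition~B, if $C_0$ is large enough. In both cases the maximal risk of the estimator of Theorem~\ref{Thm:Upper} has the same form.
\end{thm}

\begin{proof}
The upper bound follows from Proposition~\ref{Prop:Closure} and Theorem~\ref{Thm:Upper}. For the lower bound, take a non-resonant $\gamma\in(\gamma_1,\gamma_2)$, a disc inside $K$, and $\gamma_k'$ at the largest distance allowed by Theorem~\ref{Thm:Lower}. An estimator defines a test by choosing the nearer of the two values. Its maximal risk is therefore at least $(1-o(1))(\gamma_k'-\gamma)^2/8$. Now let $\varepsilon\downarrow0$ and $\gamma\downarrow\gamma_1$.
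\end{proof}

\begin{rem}
Up to the $o(1)$ in the exponent, the risk at $\gamma$ is that of Hill's estimator computed from $k_0$ exactly Pareto observations, where
\[
k_0/k=\exp\bigl\{-\sqrt{2\log k/\gamma}\bigr\}.
\]
This is the effective top fraction of block maxima under unmodelled trends. Theorem~\ref{Thm:Lower} shows that it does not improve when the amplitude of the trends shrinks like a power of $1/\log k$.
\end{rem}

To prove Theorem~\ref{Thm:Lower}, we write the GEV distribution function as
\[
\Phi_{\alpha,b,q}(x)=\exp\{-q(x-b)^{-\alpha}\},\quad x>b,\qquad b=\mu-\sigma/\gamma,\quad q=(\sigma/\gamma)^\alpha,
\]
with density $f_{\alpha,b,q}$. Put $f=f_{\alpha,0,1}$, $\dot f=\partial_\alpha f_{\alpha,0,1}$ and $f_{\alpha,\nu}=\int f_{\alpha,b,q}\,\nu(db,dq)$. The next lemma, proved in Section~\ref{Sec:Proofs}, says that a change of shape can be imitated by a change of trends.

\begin{lem}\label{Lem:Approx}
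Let $\gamma$ be non-resonant and $0<\varepsilon<1/4$. Let $0<r\le L^{-2-2\gamma}$ with $\log(1/r)=o(\sqrt L)$, and put $I=[L^{-2\gamma},\exp(L^2)]$. There are signed measures $\nu$ on $[0,r]\times[1,1+r]$, of total mass zero, such that
\[
\|\nu\|\le k^{(1-\varepsilon)^2/2+o(1)},\qquad
\int_I\frac{(\dot f-f_{\alpha,\nu})^2}{f}\,dx\le L^C\exp\bigl\{-(1-2\varepsilon)\sqrt{2\alpha L}\bigr\}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
After a fixed affine transformation of the data, we may assume that the centre of $K$ corresponds to $(b,q)=(0,1)$ when the shape is $\gamma$. Put $\alpha'=1/\gamma_k'$, $\delta=\alpha'-\alpha$ and $r=h_kL^{-2-2\gamma}$. Both $r$ and $\delta$ are $o(h_k)$, so every $(b,q)\in[0,r]\times[1,1+r]$ is admissible under either shape.

Take $\nu$ from Lemma~\ref{Lem:Approx}, with $\varepsilon/4$ in place of $\varepsilon$. Let $\delta\nu=\nu_+-\nu_-$ be the Jordan decomposition. The two parts have the same mass $w\le k^{-c}$. Under the first hypothesis, draw the pairs $(b_i,q_i)$ independently from $\nu_+$ plus an atom of mass $1-w$ at $(0,1)$. Under the second, use $\nu_-$ instead of $\nu_+$. The maxima are then i.i.d., with respective densities
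\[
p_0=(1-w)f+f_{\alpha,\nu_+},\qquad p_1=(1-w)f_{\alpha',0,1}+f_{\alpha',\nu_-}.
\]
Let $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It suffices to show that $d_H^2(p_0,p_1)=o(1/k)$, since the total variation distance between the $k$-fold products then tends to zero.

Put $p_2=(1-w)f_{\alpha',0,1}+f_{\alpha,\nu_-}$. The Fisher information for $\alpha$ in $f_{\alpha,b,q}$ is locally bounded. By the joint convexity of $d_H^2$, we get $d_H^2(p_1,p_2)\le Cw\delta^2=o(1/k)$.

On $I$, the first two derivatives of $\log f_{\alpha,0,1}$ with respect to the shape are $O(L^C)$ between $\alpha$ and $\alpha'$. Hence, on $I$,
\[
p_2-p_0=\delta(\dot f-f_{\alpha,\nu})+O\bigl((\delta^2+w|\delta|)L^C\bigr)f .
\]
Since $b\ge0$ and $q\ge1$, both $p_0$ and $p_2$ give mass $O(e^{-cL^2})$ to the complement of $I$. As $p_0\ge f/2$, Lemma~\ref{Lem:Approx} gives
\[
k\,d_H^2(p_0,p_2)\le2k\int_I\frac{(p_2-p_0)^2}{f}\,dx+o(1)\le L^C\exp\Bigl\{-\frac\varepsilon2\sqrt{2\alpha L}\Bigr\}+o(1)\longrightarrow0 .\qedhere
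\]
\end{proof}

Some arithmetic condition is necessary in Theorem~\ref{Thm:Lower}. For rational $\gamma$ the exponents $j\alpha+l$ fall into one arithmetic progression, so there are far fewer bias terms to remove.

\begin{prop}\label{Prop:Rational}
Let $\gamma_0\in\Gamma$ be rational. There are a constant $C_1$ and a sequence of tests of $\gamma=\gamma_0$ against $|\gamma-\gamma_0|\ge k^{-1/2}(\log k)^{C_1}$, $\gamma\in\Gamma$, whose error probabilities tend to zero uniformly under Condition~B.
\end{prop}

\begin{proof}
Let $a=1/\gamma_0$ have denominator $d$. Let $\Omega_a$ consist of the multiples of $1/d$ in $(a,L+1]$, and take $Y=C_2\log L$.

Suppose that $|a-\alpha|\le2L^{-2}$. Then $\Pi_a(\alpha)\ge L^{-C}$, with $C$ independent of $C_2$. Every other exponent $\lambda=j\alpha+l\le L$ has $ja+l\in\Omega_a$, so that $|\Pi_a(\lambda)|\le C|a-\alpha|$. These exponents contribute at most $C|a-\alpha|e^{-(\alpha+c)Y}$ to \eqref{eq:means}, which is $o(1)|a-\alpha|m_a$ if $C_2$ is large. The exponents above $L$ contribute $O(1/k)$. The proof of \eqref{eq:noise} applies unchanged. It follows that, for some $C_3$,
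\[
H(a)=\gamma+o(1)|\gamma-\gamma_0|+O_p(k^{-1/2}L^{C_3}).
\]
Reject the hypothesis if $|1/\tilde\gamma-a|>L^{-2}$ or if $|H(a)-\gamma_0|>k^{-1/2}L^{C_3+1}$. By the last display and Lemma~\ref{Lem:Pilot}, the claim holds with $C_1=C_3+2$.
\end{proof}

%=====================================================
\section{Reduced-bias estimation under a second order condition}\label{Sec:Second}

The POT and BM methods rest on different second order conditions, for instance
\[
1-F(x)=cx^{-\alpha}\bigl(1+O(x^{\alpha\rho})\bigr)\qquad\text{and}\qquad-\log F(x)=cx^{-\alpha}\bigl(1+O(x^{\alpha\rho})\bigr).
\]
For $\rho<-1$ these exclude one another \citep[cf.][]{BZ21}. Each of them implies Condition~$B_\rho$, which by Proposition~\ref{Prop:Closure} is preserved by bounded trends and by maxima over blocks of fixed length. The next theorem shows that one estimator has the rate $k^{\rho/(1-2\rho)}$ in all these cases. By \citet{HW84}, this rate cannot be improved even for $k$ i.i.d.\ observations.

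\begin{thm}\label{Thm:Second}
Assume Condition~$B_\rho$, with $\rho<0$ and $\gamma_1$ known. Put $d=\lceil(1-\rho)\max(1,1/\gamma_1)\rceil$, and define \eqref{eq:est} with $Y=\lfloor\tilde\gamma L/(1-2\rho)\rfloor$ and the multiset
\[
\Omega_a=\{ja+l:\ 1\le j\le d,\ 0\le l\le d,\ (j,l)\ne(1,0)\}.
\]
Then $E(\hat\gamma-\gamma)^2\le Ck^{2\rho/(1-2\rho)}$.
\end{thm}

\begin{proof}
On the event of Lemma~\ref{Lem:Pilot}, $Y$ is one of the at most five integers within distance $2$ of $\gamma L/(1-2\rho)$. Fix one of them, and let $|a-\alpha|\le2L^{-2}$.

The number of factors \eqref{eq:factor} is fixed, so $w_a$ and $w_a'$ are uniformly bounded and $m_a\ge ce^{-\alpha Y}$. Each non-leading power in Condition~$B_\rho$ contributes $O(|a-\alpha|e^{-\lambda Y})=o(1)|a-\alpha|m_a$ to $EN_0(a)$ and $EN_1(a)$. The remainder contributes $O(e^{-\alpha(1-\rho)Y})$. By \eqref{eq:linear}, inequality \eqref{eq:reduction} holds with
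\[
\xi_Y=Ce^{\alpha\rho Y}+Ce^{\alpha Y}\Bigl(|\Delta(Y)|+\int_Y^\infty|\Delta(y)|\,dy\Bigr).
\]
Minkowski's inequality gives $E\xi_Y^2\le C(e^{2\alpha\rho Y}+e^{\alpha Y}/k)\le Ck^{2\rho/(1-2\rho)}$. Now apply Lemma~\ref{Lem:Reduction}, with $\xi$ the sum of the $\xi_Y$ over the possible values of $Y$.
\end{proof}

%=====================================================
\section{Proofs}\label{Sec:Proofs}

\begin{proof}[Proof of Lemma~\ref{Lem:Potential}]
(i) We have $\kappa(s)=\int_0^{\min(s,1)}b\,(s^2-b^2)^{-1/2}db$. The substitution $s=b/\cos\theta$ gives $\int_b^\infty s^{-1}(s^2-b^2)^{-1/2}ds=\pi/(2b)$, and the first identity follows. With $p=x/b$, the same substitution gives
\[
\int_b^\infty\log\Bigl|\frac{s+x}{s-x}\Bigr|\frac{ds}{\sqrt{s^2-b^2}}=\int_0^\pi\frac{\log|1+p\cos\theta|}{\cos\theta}\,d\theta=\pi\arcsin\bigl(\min(p,1)\bigr).
\]
The last equality is classical. The middle expression is continuous in $p$ and vanishes at $p=0$. Its derivative is the principal value of $\int_0^\pi(1+p\cos\theta)^{-1}d\theta$, which is $\pi/\sqrt{1-p^2}$ for $p<1$ and zero for $p>1$. Multiplying by $b$ and integrating over $0<b<1$ proves (i).

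(ii) Integrate by parts against the difference in \eqref{eq:count}. For the function $1/s$ the error is at most $C+C\int_c^{RJ}\min(s,J)s^{-2}ds=O(\log J)$, which proves \eqref{eq:recip}. For a function $h$ on $[0,RJ]$ with total variation $V(h)$, we get
\begin{equation}\label{eq:koksma}
\Bigl|\sum_\omega h(\omega)-\frac{J^2}a\int_0^Rh(Js)\kappa(s)\,ds\Bigr|\le CJ\bigl(\sup|h|+V(h)\bigr).
\end{equation}
Take $h(s)=\log|(s+\lambda)/(s-\lambda)|$ for $|s-\lambda|>1$, and $h(s)=0$ otherwise. The right-hand side is then $O(J\log J)$. Since $\kappa\le1$, restoring the omitted interval changes the integral term by $O(J\log J)$. This proves \eqref{eq:pot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Approx}]
Constants may depend on $\gamma$ and $\varepsilon$. We write $x=e^y$ and $t=x^{-\alpha}$, and regard functions of $x$ as functions of $y$ when convenient. Thus $\Phi=\Phi_{\alpha,0,1}=e^{-t}$ and $\dot\Phi=\partial_\alpha\Phi=y\,t\,e^{-t}$. Put
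\[
J=(1-\varepsilon)\frac{\sqrt{2\alpha L}}\pi,\qquad T=(1-2\varepsilon)\sqrt{2\gamma L},\qquad\tau=(\log L)^6 .
\]
By Lemma~\ref{Lem:Potential}(i), we can fix $R\geq1$ large and $\eta>0$ small such that
\begin{equation}\label{eq:Reta}
\int_0^R\frac{2s\,\kappa(s)}{(s+\eta)^2+\eta^2}\,ds>\pi\,\frac{1-2\varepsilon}{1-\varepsilon}=\frac{T}{\gamma J}.
\end{equation}
Let $D=\lceil RJ\rceil$. We call a quantity \emph{negligible} if it is $O(\exp\{-cJ(\log L)^2\})$. It remains negligible after multiplication by $\exp\{O(J\log L)\}$.

The plan is to reproduce $\dot\Phi$ below the level $e^T$ by derivatives of $\Phi_{\alpha,b,q}$ with respect to $b$ and $q$, and then to replace those derivatives by a measure.

\medskip
\emph{Step 1: functions generated by trends.} Define
\[
\cD u=\frac1{D!}\,\partial_x^D(x^Du)=\prod_{i=1}^D\Bigl(1+\frac{\partial_y}{i}\Bigr)u .
\]
If $j\ge1$, $l\ge0$ and $j\alpha+l\le D$, then
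\[
\cD\bigl[x^{-j\alpha-l}e^{-t}\bigr]=\frac1{D!}\,\partial_x^{\,l}\prod_{i=1}^{D-l}(i-\alpha t\partial_t)\bigl[t^je^{-t}\bigr]=\partial_x^{\,l}\bigl[p(t)e^{-t}\bigr].
\]
Here $p$ is a polynomial of degree $O(J)$ with no constant term, and the absolute values of its coefficients add up to at most $\exp\{O(J\log L)\}$. At $(b,q)=(0,1)$ we have $(-\partial_b)^l(-\partial_q)^i\Phi_{\alpha,b,q}=\partial_x^{\,l}[t^ie^{-t}]$. Consequently,
\begin{equation}\label{eq:generated}
\cD\bigl[x^{-j\alpha-l}e^{-t}\bigr]=\cP_{jl}\,\Phi_{\alpha,b,q}(x)\big|_{(b,q)=(0,1)},
\end{equation}
where $\cP_{jl}$ is a polynomial in $\partial_b$ and $\partial_q$ with the same three properties as $p$.

We shall use two bounds for $\cD$. Cauchy's estimate in the variable $y$ gives
\begin{equation}\label{eq:crude}
|\partial_y\cD u(y)|\le e^{O(J\log L)}\sup_{|y'-y|\le L^{-2}}|u(y')| .
\end{equation}
Cauchy's formula in the variable $x$ gives
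\[
x\,\partial_x\cD u(x)=\frac{(D+1)x}{2\pi i}\oint\frac{\zeta^Du(\zeta)}{(\zeta-x)^{D+2}}\,d\zeta .
\]
Integrate over the circle $|\zeta|=(1+1/D)|\zeta-x|$, which surrounds $x$ and on which $|\zeta/(\zeta-x)|^D\le e$. This yields
\begin{equation}\label{eq:fine}
|x\,\partial_x\cD u(x)|\le CD^2\sup\bigl\{|u(\zeta)|:\re\zeta\ge x/2,\ |\zeta|\le(D+1)x\bigr\}.
\end{equation}

\medskip
\emph{Step 2: inverting $\cD$.} Let $n=\lfloor\alpha\rfloor$, so that $n<\alpha<n+1$. Choose constants $\beta_1,\dots,\beta_n$ such that
\[
g=\dot\Phi-\sum_{i=1}^n\beta_i\,\partial_x^i\Phi\qquad\text{satisfies}\qquad\int_0^\infty x^{i'}g(x)\,dx=0,\quad0\le i'<n .
\]
This is possible because $\int_0^\infty x^{i'}\partial_x^i\Phi\,dx$ is zero for $i'<i-1$ and non-zero for $i'=i-1$. Put
\begin{equation}\label{eq:S}
S(x)=\frac Dx\int_0^x\Bigl(1-\frac sx\Bigr)^{D-1}g(s)\,ds .
\end{equation}
Then $\cD S=g$, and $S$ extends to an entire function of $y$. With $\vartheta=\min(\gamma,1)$, we claim that
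\begin{align}
|e^tS|&\le C(1+|t|)^C&&\text{if }|\im y|\le\vartheta,\label{eq:S1}\\
|S|&\le CD^{n+1}(1+|y|)^2e^{-\alpha\re y}&&\text{if }\re y\ge\log D.\label{eq:S2}
\end{align}

For \eqref{eq:S1}, integrate along the ray $s=ux$, $0<u<1$. In this strip $\re t\ge|t|/2$ and $|e^tg|\le C(1+|t|)^C$. With $z=|t|(u^{-\alpha}-1)$, we get
\[
|e^tg(ux)|\le C(1+|t|+z)^Ce^{-z/2}\le C(1+|t|)^C .
\]
As $D(1-u)^{D-1}$ is a probability density, \eqref{eq:S1} follows.

For \eqref{eq:S2}, work on the Riemann surface of the logarithm. Integrate from $0$ to $1$, then along the unit circle to the argument $\im y$, and then radially to $x$. On this path, $u=s/x$ satisfies $|u|\le1/D$ or $u\in[0,1]$. Therefore
\[
(1-u)^{D-1}=\sum_{0\le i<n}\binom{D-1}{i}(-u)^i+O(D^n|u|^n).
\]
For $|s|\ge1$ we have $|g(s)|\le C|s|^{-\alpha}(1+|\log s|)$. For $i<n$, the vanishing moments and Cauchy's theorem give
\[
\int_0^xs^ig(s)\,ds=-\int_x^\infty s^ig(s)\,ds=O\bigl((1+|y|)\,|x|^{i+1-\alpha}\bigr),
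\]
where the second integral is along the ray through $x$. Since $n+1>\alpha$, the integral of $|s^ng(s)|$ along the path is $O((1+|y|)^2|x|^{n+1-\alpha})$. Substituting these bounds in \eqref{eq:S} proves \eqref{eq:S2}.

\medskip
\emph{Step 3: cutting off at $T$.} Let $\chi(y)=\pi^{-1/2}\int_0^\infty e^{-(y-T+s)^2}ds$. This function is entire, and
\begin{equation}\label{eq:chi}
|\chi(y)|\le e^{(\im y)^2-(\re y-T)_+^2},\qquad|1-\chi(y)|\le e^{(\im y)^2-(T-\re y)_+^2}.
\end{equation}
Put $\phi=\chi e^tS$ and $\hat\phi(z)=\int_{\mathbb R}\phi(y)e^{zy}dy$. From now on $z=\tau+iv$ with $v$ real.

For $v\ge0$, move the path of integration to the height $\vartheta$ where $\re y\le\log D$, and to the height $\tau^2$ where $\re y\ge\log D$. Join the two parts by a vertical segment. For $v<0$, use the mirror image of this path. We apply \eqref{eq:S1} on the first part, \eqref{eq:S2} on the rest, and \eqref{eq:chi} throughout. Since $\tau^4$ and $\tau\log D$ are $O(J)$, we obtain
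\begin{equation}\label{eq:phihat}
|\hat\phi(z)|\le e^{O(J)}\bigl(e^{-\vartheta|v|}+e^{\tau T-\tau^2|v|}\bigr).
\end{equation}
By Fourier inversion,
\begin{equation}\label{eq:inversion}
\phi(y)=\frac1{2\pi}\int_{\mathbb R}\hat\phi(z)e^{-zy}\,dv,\qquad|\im y|<\vartheta .
\end{equation}

\medskip
\emph{Step 4: choosing the exponents.} The numbers $j\alpha+l\le RJ$, with $j\ge1$ and $l\ge0$, are distinct. List them as $\lambda_1<\lambda_2<\cdots$, and give $\lambda_i$ the weight $\kappa(\lambda_i/J)/(\lambda_i/J)\in(0,1]$. Let $\Omega$ consist of those $\lambda_i$ at which the integer part of the cumulative weight increases. The weights are non-increasing, so \eqref{eq:lattice} and partial summation show that $\Omega$ satisfies \eqref{eq:count} with $a=\alpha$. Put
\[
\Pi(\zeta)=\prod_{\omega\in\Omega}\frac{\omega-\zeta}{\omega+\zeta}.
\]

Each $\omega\in\Omega$ has $O(J)$ other points of $\Omega$ within distance one. As $\gamma$ is non-resonant, they are at distance at least $e^{-o(J)}$ from $\omega$. They therefore contribute $o(J^2)$ to $-\log|\Pi'(\omega)|$. For the remaining points we use \eqref{eq:pot} and Lemma~\ref{Lem:Potential}(i). The result is that, uniformly in $\omega\in\Omega$,
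\begin{equation}\label{eq:deriv}
\frac1{|\Pi'(\omega)|}\le\exp\Bigl\{\frac{\pi^2J^2}{4\alpha}+o(J^2)\Bigr\}=k^{(1-\varepsilon)^2/2+o(1)} .
\end{equation}

Next, $|(\omega-z)/(\omega+z)|^2=1-4\tau\omega/|\omega+z|^2$, and hence
\[
-\log|\Pi(z)|\ge\sum_{\omega}\frac{2\tau\omega}{(\omega+\tau)^2+v^2}.
\]
For $|v|\le\eta J$, this sum is at least $\tau(T+cJ)$, by $\tau\le\eta J$, \eqref{eq:koksma} and \eqref{eq:Reta}. For $|v|>\eta J$, it is at least $c\tau J^3/v^2$. In the latter range we have
\[
\vartheta|v|+c\tau J^3/v^2\ge c\,\tau^{1/3}J=cJ(\log L)^2,\qquad\tau^2|v|-\tau T\ge\tau J .
\]
Together with \eqref{eq:phihat}, these bounds show that
\begin{equation}\label{eq:small}
\sup_v|\hat\phi(z)\,\Pi(z)|\quad\text{is negligible.}
\end{equation}

\medskip
\emph{Step 5: interpolation.} Let $y_0=-2\gamma\log L$ and $y_1=y_0-1$, and let $\mathcal C$ be the boundary of $\{\re\zeta>\alpha/2,\ |\zeta|<L^2\}$. For $|v|\le L$ and $z\notin\Omega$, the residue theorem gives
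\begin{equation}\label{eq:residue}
e^{-z(y-y_1)}-\sum_{\omega\in\Omega}\frac{\Pi(z)\,e^{-\omega(y-y_1)}}{(z-\omega)\Pi'(\omega)}=\frac{\Pi(z)}{2\pi i}\oint_{\mathcal C}\frac{e^{-\zeta(y-y_1)}}{(\zeta-z)\Pi(\zeta)}\,d\zeta .
\end{equation}
On the straight side of $\mathcal C$, each factor of $\Pi$ has modulus at least $(\omega-\alpha/2)/(\omega+\alpha/2)$. On the arc, each has modulus at least $(L^2-\omega)/(L^2+\omega)$. Since $\omega\ge\alpha$, $\sum1/\omega=O(J)$ and $\sum\omega=O(L^{3/2})$, we have $1/|\Pi|\le e^{O(J)}$ on $\mathcal C$. In the half-strip
\[
\Sigma=\{y:\ \re y\ge y_1,\ |\im y|\le L^{-2}\},
\]
the right-hand side of \eqref{eq:residue} is therefore at most $e^{O(J)}|\Pi(z)|e^{-\alpha\re y/2}$ in modulus.

Multiply \eqref{eq:residue} by $\hat\phi(z)e^{-zy_1}/(2\pi)$, noting that $|e^{-zy_1}|\le e^{O(J)}$, and integrate over $|v|\le L$. The sum over $\omega$ becomes $P(y)=\sum_\omega b_\omega e^{-\omega y}$, where
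\[
b_\omega=\frac{e^{\omega y_1}}{2\pi\,\Pi'(\omega)}\int_{-L}^L\hat\phi(z)\,e^{-zy_1}\,\frac{\Pi(z)}{z-\omega}\,dv .
\]
These coefficients are real by symmetry. We have $|\Pi(z)/(z-\omega)|\le1$ and $\tau T=o(L)$. So \eqref{eq:phihat} and \eqref{eq:deriv} give
\begin{equation}\label{eq:coeff}
\sum_\omega|b_\omega|\le k^{(1-\varepsilon)^2/2+o(1)} .
\end{equation}
By \eqref{eq:phihat}, the part $|v|>L$ of \eqref{eq:inversion} is bounded on $\Sigma$ by a negligible multiple of $e^{-\alpha\re y/2}$. Using \eqref{eq:small} for the part $|v|\le L$, we conclude that
\begin{equation}\label{eq:approx}
\sup_{y\in\Sigma}\,e^{\alpha\re y/2}\,|\phi(y)-P(y)|\quad\text{is negligible.}
\end{equation}

\medskip
\emph{Step 6: the remainder.} Since $\cD S=g$ and $S=e^{-t}\phi+(1-\chi)S$,
\begin{equation}\label{eq:decomp}
\dot\Phi=\Bigl\{\sum_{i=1}^n\beta_i\,\partial_x^i\Phi+\cD[e^{-t}P]\Bigr\}+\cD\bigl[e^{-t}(\phi-P)\bigr]+\cD\bigl[(1-\chi)S\bigr].
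\end{equation}
By \eqref{eq:generated} and \eqref{eq:coeff}, the term in braces equals $\cP\Phi_{\alpha,b,q}$ at $(b,q)=(0,1)$. Here $\cP$ is a polynomial in $\partial_b$ and $\partial_q$ of degree $O(J)$ with no constant term, and the absolute values of its coefficients add up to at most $k^{(1-\varepsilon)^2/2+o(1)}$.

Call the last two terms of \eqref{eq:decomp} $E_1$ and $E_2$, and write $\cP f$ for $\cP f_{\alpha,b,q}$ at $(0,1)$. In the variable $y$, the density $f$ becomes $\alpha te^{-t}$. Thus
\[
\int_I\frac{(\dot f-\cP f)^2}{f}\,dx=\int_{y_0}^{L^2}\frac{(\partial_yE_1+\partial_yE_2)^2}{\alpha te^{-t}}\,dy .
\]
In this range $t\le L^2$, so $|e^{-t}|$ changes by a bounded factor over a disc of radius $L^{-2}$ in $y$. By \eqref{eq:crude} and \eqref{eq:approx}, $|\partial_yE_1|$ is at most a negligible multiple of $t^{1/2}e^{-t}$. Its contribution to the integral is negligible.

For $y\le\log(2D)$, the bounds \eqref{eq:crude}, \eqref{eq:S1} and \eqref{eq:chi} give $|\partial_yE_2|\le e^{O(J\log L)-T^2/2}e^{-t}$. This contribution is also negligible. For $\log(2D)\le y\le L^2$, the bounds \eqref{eq:fine}, \eqref{eq:S2} and \eqref{eq:chi} give
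\[
|\partial_yE_2|\le L^Ce^{-\alpha y}\exp\bigl\{-\bigl(T-\log(D+1)-y\bigr)_+^2\bigr\},
\]
while $te^{-t}\ge ce^{-\alpha y}$. Integrating, we find that
\begin{equation}\label{eq:chisq}
\int_I\frac{(\dot f-\cP f)^2}{f}\,dx\le L^Ce^{-\alpha T}=L^C\exp\bigl\{-(1-2\varepsilon)\sqrt{2\alpha L}\bigr\}.
\end{equation}

\medskip
\emph{Step 7: from derivatives to a measure.} Let $N=\lceil L^2\rceil$. Consider the real polynomials in $(b,q)$ of degree at most $N$ in each variable, with the supremum norm on $Q=[0,r]\times[1,1+r]$. By the Markov inequality for polynomials, each partial derivative has norm at most $2N^2/r$ on this space. Since $\log(1/r)=o(\sqrt L)$, we have $(2N^2/r)^{O(J)}=k^{o(1)}$. The functional $p\mapsto\cP p(0,1)$ therefore has norm at most $k^{(1-\varepsilon)^2/2+o(1)}$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $Q$ of the same norm. This measure has total mass zero, because $\cP$ has no constant term.

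For $x\in I$, the function $(b,q)\mapsto f_{\alpha,b,q}(x)/f(x)$ is holomorphic on the bidisc $|b|\le2r$, $|q-1|\le2r$. It is bounded there by a constant, since $|b/x|\le2L^{-2}$, $|q-1|\le2L^{-2}$ and $t\le L^2$. On $Q$ it differs by $O(2^{-N})$ from its Taylor polynomial of degree $N$ in each variable. Hence
\[
|f_{\alpha,\nu}-\cP f|\le C\|\nu\|2^{-N}f\le f/k\qquad\text{on }I .
\]
Together with \eqref{eq:chisq}, this proves the lemma.
\end{proof}

%=====================================================
\appendix
\section{Results concerning Conditions B and $B_\rho$}\label{App:B}

\begin{proof}[Proof of Proposition~\ref{Prop:Closure}]
Put $u=x^{-\alpha}$ and $v=1/x$. By Cauchy's inequalities, Condition~B says that $\Fb(x)=\Psi(u,v)$ for large $x$, where $\Psi$ is holomorphic and bounded on a bidisc about the origin, $\Psi(0,v)=0$, and $\partial_u\Psi(0,0)\ge c>0$. Condition~$B_\rho$ says the same up to an error $O(x^{-\alpha(1-\rho)})$. For $\gamma\in\Gamma$, the constants in either description control those in the other.

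Replacing $x$ by $(x-\mu)/\sigma$ replaces $(u,v)$ by
\[
\bigl(\sigma^\alpha u(1-\mu v)^{-\alpha},\ \sigma v(1-\mu v)^{-1}\bigr).
\]
This preserves the properties of $\Psi$, on a smaller bidisc. Shrinking the bidisc again, we may assume that the functions $\Psi_1,\dots,\Psi_m$ obtained for one block have modulus at most $1/2$. Then $1-\prod_s(1-\Psi_s)^{\theta_s}$ has the same properties. It is a Lipschitz function of $(\Psi_1,\dots,\Psi_m)$, so errors of order $x^{-\alpha(1-\rho)}$ remain of that order. Averaging over the blocks also preserves the properties.

The Fr\'echet and Pareto distributions have $\Psi=1-e^{-u}$ and $\Psi=u$. The GEV and generalised Pareto distributions are their affine images. The Student density with $\alpha$ degrees of freedom is proportional to $x^{-\alpha-1}(1+\alpha v^2)^{-(\alpha+1)/2}$, which can be expanded in $v$ and integrated term by term.
\end{proof}

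\end{document}
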